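\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Bc}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\score}{\mathsf{score}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exponential Label Savings with Overparameterized\\ Neural Networks in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning with minimum norm ReLU networks is known to match binary search on the real line. This paper shows that exponential label savings persist in every dimension. The learner samples near its current decision boundary and refits a minimum norm network of unlimited width. Suppose $N$ Gaussian points in $\R^d$ are labeled by a well-conditioned two-layer network with $k$ neurons and no hidden biases. Then the learner classifies all of them correctly after $\mathrm{poly}(d,k,\log N)$ queries, although its model class can fit every labeling of the pool. For two-layer targets with biases, infinite width, bounded norm and a regular boundary, the same sampling rule reaches error $\epsilon$ with $\widetilde O(\epsilon^{-2(d-1)/(d+2)})$ labels. Up to logarithmic factors, no learner can use fewer labels or a smaller pool.
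\end{abstract}

\section{Introduction}

In many learning problems examples are cheap and labels are expensive. An active learner inspects a pool of unlabeled examples and decides which of them to pay for. The possible gain is very large. Under suitable distributions, a linear classifier can be learned to error $\epsilon$ from about $\log(1/\epsilon)$ chosen labels, while about $1/\epsilon$ random labels are needed \cite{fsst,bbz}. The same holds for other smooth parametric classes \cite{friedman,bhv}. These results rely on the set of classifiers that agree with the labels shrinking quickly.

An overparameterized network can fit any labeling of the pool, so the observed labels rule out nothing about the remaining ones. Its predictions are determined by a preference for small weights \cite{bartlett,bach,ongie,parhi}. Karzand and Nowak \cite{kn} proposed to base active learning on this preference. They proved that minimum norm ReLU networks, guided by their MaxiMin criterion, label $N$ points on a line with $O(k\log N)$ queries when the target has $k$ pieces of comparable length. For networks in higher dimensions they gave experimental evidence only.

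Later guarantees are of a different kind. Wang et al.\ \cite{wang} treat linearized networks. Zhu and Nowak \cite{zn} use networks of prescribed size, and also balls of the two-layer norm. Their bounds allow noise, but are polynomial in $1/\epsilon$ and contain a disagreement coefficient; they obtain exponential savings for a classifier that may abstain. Nonparametric methods \cite{cn,lck,s2} are optimal for H\"older or box-counting boundaries. The boundary of a ReLU network has corners, and for such boundaries they guarantee only about $\epsilon^{-(d-1)}$ labels.

This paper analyzes active learning with minimum norm networks in any dimension $d\ge2$. We keep the minimum norm principle of \cite{kn}, fit the signs of the labels, and replace greedy selection by a randomized rule. We prove the following properties.
\begin{itemize}
\item The savings are exponential for well-conditioned finite targets without hidden biases. A Gaussian pool is labeled without error from $\mathrm{poly}(d,k,\log N)$ queries. The width of the fitted network is neither bounded nor penalized (Corollary~\ref{c:pool} and Theorem~\ref{t:exp}).
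\item For general two-layer targets of bounded norm with a regular boundary, the minimax label complexity is $\epsilon^{-2(d-1)/(d+2)}$ up to logarithms, and the learner attains it. Passive learning needs at least order $\epsilon^{-3d/(d+2)}$ labels (Theorems~\ref{t:upper} and~\ref{t:lower}).
\item For deep networks of bounded path norm with a regular boundary, $\widetilde O(\epsilon^{-(d-1)/2})$ labels suffice, with constants independent of depth and width (Theorem~\ref{t:deep}).
\end{itemize}
To our knowledge, the first property is the first guarantee of exponential savings, without abstention, for networks of unlimited width in more than one dimension.

Several ingredients are borrowed. The form of our query probability is due to Cesa-Bianchi, Gentile and Zaniboni \cite{cgz}; see also \cite{rb}. Exponential accuracy from adaptively placed sign measurements is known in compressed sensing \cite{bfnpw}. Our analysis of finite targets uses a dual certificate, as in super-resolution \cite{cfg} and in work on recovering networks from \emph{real-valued} outputs \cite{as,whcp,zg}. Here the certificate must be supported near the decision boundary, the only place where labels locate the target precisely. We build it from second differences across the hyperplanes of the neurons, a device familiar from model extraction \cite{ckm}. For boundaries that are graphs of networks in $d-1$ variables, the minimax exponent can be anticipated from the metric entropy computed by Siegel and Xu \cite{sx}. Such graphs are studied passively in \cite{pv}, and querying them is close to contextual search \cite{lls}. To handle general zero sets we use the theory of differences of convex functions \cite{vz}.

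\section{A Randomized Active Learning Criterion}
\label{s:criterion}

We first describe the learner for an arbitrary model class and prove one general property. The later sections apply it to neural networks.

\subsection{Pool-based Active Learning}

The pool consists of $N$ independent copies of a random point $X\in\R^d$. The label of $x$ is $y(x)=\sign F(x)$ for an unknown target $F$, and $\Gamma=\{F=0\}$ is the decision boundary. The error of a function $f$ is $\err(f)=\Pb(y(X)f(X)\le0)$. We write $|x|$ for the Euclidean norm, $\sigma(t)=\max\{t,0\}$ and $t_-=\sigma(-t)$.

\subsection{Minimum norm interpolating classifier}

Let $\Fc$ be a class of functions that contains $F$, equipped with a weight norm $\|\cdot\|_\Fc$. Given a labeled set $\Lc$, the minimum norm interpolator is any
\begin{equation}\label{e:fit}
f\in\argmin_{g\in\Fc}\ \|g\|_\Fc\qquad\text{subject to}\quad y\,g(x)\ge0\ \text{ for all }(x,y)\in\Lc .
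\end{equation}
In \cite{kn} the constraint is $g(x)=y$. That constraint forces the norm to grow as oppositely labeled points approach each other. In \eqref{e:fit} the target is always feasible, so $\|f\|_\Fc\le\|F\|_\Fc$ at all times. In exchange, $\Fc$ must fix the scale of its members. Section~\ref{s:finite} fixes the output bias, and Section~\ref{s:general} bounds the slope across the boundary from below.

\subsection{Definition of the score}

The algorithm has a budget parameter $n\ge2$ and a resolution $\tau\in(0,1/2]$. It uses $T=\lceil\log_2(1/\tau)\rceil$ disjoint blocks of $M=\lceil n/\tau\rceil$ pool points and starts from $f_0\equiv-1$. In round $t=1,\dots,T$, each point $u$ of block $t$ is labeled, independently, with probability
\begin{equation}\label{e:score}
\score(u)=\frac{\tau}{\tau+\min\{1,|f_{t-1}(u)|\}} .
\end{equation}
Then $f_t$ is computed from all labels so far by \eqref{e:fit}. The output is $f_T$.

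The score spends roughly equal effort on each dyadic range of distances from the current boundary. This lets the learner correct a badly placed part of the boundary while it refines the other parts. The cost is logarithmic.

\begin{prop}\label{p:labels}
Let $b\ge1$, and suppose $\Pb(|f(X)|\le s)\le bs$ for all $f\in\Fc$ and $s>0$. Then the expected number of labels is at most $Cbn\log^2(1/\tau)$, where $C$ is absolute.
\end{prop}
\begin{proof}
Given the earlier rounds, $\E\,\score(X)\le\tau+\int_0^1 bs\,\tau(\tau+s)^{-2}\,ds\le Cb\tau\log(1/\tau)$. There are $TM\le 2Tn/\tau$ points.
\end{proof}

\subsection{Properties of the criterion for general model classes}

Let $\Gc\subseteq\Fc$ contain $F$ and every interpolator that the algorithm can return. A \emph{$(\kappa,\lambda)$-crossing} is a random pair $(p,v)$, with $p\in\Gamma$ and $v\in\R^d$, such that
\begin{enumerate}
\item[(C1)] $\kappa\,\E\int_{-\lambda}^{\lambda}g(p+sv)\,ds\le\E g(X)$ for every measurable $g\ge0$;
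\item[(C2)] $y(p+sv)=\sign s$ for $0<|s|\le\lambda$;
\item[(C3)] $|f(p+sv)-f(p)|\le\frac12|f(p)|+\frac{|s|}{16\lambda}$ for $f\in\Gc$ and $|s|\le\lambda$.
\end{enumerate}
Thus a crossing is a random short segment through the true boundary, lying where the data have density. It is used only in the analysis. We measure how far $f$ is from vanishing on $\Gamma$ by $\|f\|_\Gamma=\E|f(p)|$. For independent copies $p_1,\dots,p_m$ of $p$ and independent uniform signs $\xi_i$, define
\begin{equation}\label{e:rad}
\rad_m=\E\min\Big\{1,\ \sup_{f\in\Gc}\Big(\|f\|_\Gamma-\frac4m\sum_{i=1}^m\big(\xi_if(p_i)\big)_-\Big)\Big\}.
\end{equation}
The supremum is nonnegative because $F\in\Gc$. The quantity $\rad_m$ describes an idealized experiment, in which $m$ sign constraints are placed exactly on the unknown boundary. The algorithm does about as well as this experiment.

\begin{theorem}\label{t:general}
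Suppose there is a $(\kappa,\lambda)$-crossing and $m=\lfloor\kappa\lambda n/3\rfloor\ge1$. Then
\[
\E\min\{1,\|f_T\|_\Gamma\}\le2\rad_m+2e^{-m/4}+2\tau .
\]
\end{theorem}

\begin{proof}
Condition on the rounds before $t$, and put $w(p)=\min\{1,\tau+|f_{t-1}(p)|\}$. By (C1) the law of $X$ is a mixture. With probability $2\kappa\lambda$ it produces $p+sv$, where $s$ is uniform on $[-\lambda,\lambda]$ and independent of $(p,v)$. Let a point be labeled when an independent uniform variable $U\in[0,1]$ is at most its score. Call the point \emph{useful} if it comes from this component of the mixture, $|s|\le\lambda w(p)$, and $U\le\tau/(3w(p))$.

For a useful point, (C3) gives $\tau+\min\{1,|f_{t-1}(p+sv)|\}\le3w(p)$, so the point is labeled. Given $(p,v)$ and $\xi=\sign s$, the probability of being useful is $w(p)\cdot\tau/(3w(p))=\tau/3$. This does not depend on $p$ or $\xi$. Hence the useful points yield independent copies of $p$ with independent uniform signs. Their number is binomial with mean at least $2m$, so it is less than $m$ with probability at most $e^{-m/4}$.

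Otherwise take the first $m$ useful points. By (C2), $\xi_if_t(p_i+s_iv_i)\ge0$. If $\xi_if_t(p_i)<0$, then (C3) gives $|f_t(p_i)|\le\frac12|f_t(p_i)|+w(p_i)/16$. Therefore
\[
\frac4m\sum_i\big(\xi_if_t(p_i)\big)_-\le\frac1{2m}\sum_iw(p_i).
\]
Also $\E w(p)\le\tau+\min\{1,\|f_{t-1}\|_\Gamma\}$. So the numbers $e_t=\E\min\{1,\|f_t\|_\Gamma\}$ satisfy
\[
e_t\le\rad_m+e^{-m/4}+\tfrac12(\tau+e_{t-1}).
\]
Iterate this inequality, and use $e_0\le1$ and $2^{-T}\le\tau$.
\end{proof}

\section{Exponential Savings with Neural Networks}
\label{s:finite}

\subsection{Networks of Unlimited Width}

In this section $X\sim\mathcal N(0,I_d)$ with $d\ge2$. The class $\Fc$ consists of the two-layer ReLU networks of every finite width that have a linear skip connection, no hidden biases, and output bias $-1$. Since $2\sigma(t)=t+|t|$, these are the functions
\begin{equation}\label{e:net}
f(x)=w\cdot x+\sum_ia_i|\theta_i\cdot x|-1,\qquad|\theta_i|=1 .
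\end{equation}
Let $\|f\|_\Fc$ be the least value of $\sum_i|a_i|$ over all such representations. By the usual rescaling of neurons, minimizing it is the same as minimizing the $\ell^2$ norm of the weights into and out of the ReLU units. The minimum in \eqref{e:fit} is attained, by Carath\'eodory's theorem and compactness.

This class can fit any labeling of the pool. Indeed, the functions $\theta\mapsto|\theta\cdot x_i|$ are linearly independent when the $x_i$ are pairwise nonparallel. Any savings must therefore come from the norm.

\subsection{Active Learning of Finite Networks}

Let the target be $F(x)=w^*\cdot x+\sum_{j=1}^ka_j^*|\theta_j^*\cdot x|-1$, with unit vectors $\theta_j^*$ and $a_j^*\ne0$. Put $X_0=X$, and let $X_j$ be the projection of $X$ onto the hyperplane $\{\theta_j^*\cdot x=0\}$. For $H\ge\max\{d,k\}$, we call $F$ \emph{$H$-conditioned} if
\begin{enumerate}
\item[(i)] $|w^*|+\sum_j|a_j^*|\le H$;
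\item[(ii)] $|\theta_i^*\pm\theta_j^*|\ge1/H$ for $i\ne j$;
\item[(iii)] for $j=0,\dots,k$, each sign of $F(X_j)$ has probability at least $1/H$.
\end{enumerate}
These conditions play the role of the assumption on piece lengths in \cite{kn}. The neurons need not be orthogonal or linearly independent, and their signs are arbitrary. A network with a nonempty boundary is $H$-conditioned for some $H$ whenever its hyperplanes are distinct and each one meets the boundary. For example, $\sqrt{\pi/2}\,k^{-1}\sum_{j\le k}|x_j|-1$ with $2\le k\le d$ has a boundary with $2^k$ facets, and one can take $H=O(d)$.

The following corollary is the counterpart in $d$ dimensions of the $O(k\log N)$ bound in \cite{kn}.

\begin{corollary}\label{c:pool}
There are absolute constants $C_0,C_1$ with the following property. Let $N\ge3$ Gaussian points be labeled by an $H$-conditioned network. Let $\delta\in(0,1/2)$ and $n'=\lceil(H\delta^{-1}\log N)^{C_1}\rceil$, and assume $N>n'$. Run the algorithm with $n=\lceil H^{C_0}\log N\rceil$ and $\tau=4n\log_2(N)/N$. Then label the $n'$ pool points with the smallest values of $|f_T|$. With probability at least $1-\delta$, at most $2n'$ labels are requested in total and $f_T$ correctly classifies every other point of the pool.
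\end{corollary}

The corollary rests on the next two theorems. The first bounds the prediction error. The algorithm is told nothing about the target; it only needs a large enough budget.

\begin{theorem}\label{t:exp}
If $F$ is $H$-conditioned and $n\ge H^{C_0}\log(1/\tau)$, then $\E\,\err(f_T)\le H^{C_0}\tau$. The expected number of labels is $O(\sqrt d\,n\log^2(1/\tau))$. In particular, expected error $\epsilon\le1/2$ is reached with $H^{O(1)}\log^3(1/\epsilon)$ expected labels from a pool of $H^{O(1)}\epsilon^{-1}\log^2(1/\epsilon)$ points.
\end{theorem}

Passive learning needs order $1/\epsilon$ labels already for $k=0$. The second theorem explains why unlimited width does no harm. A network that nearly vanishes on $\Gamma$ must spend nearly all of the norm $\|F\|_\Fc$ on copies of the true neurons, and almost nothing is left for other neurons.

\begin{theorem}\label{t:rigid}
Let $F$ be $H$-conditioned and $\Gc=\{f\in\Fc:\|f\|_\Fc\le\|F\|_\Fc\}$. For an absolute constant $C$, there is a crossing with $\kappa,\lambda\ge H^{-C}$ that has the following properties.
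\begin{enumerate}
\item Every $f\in\Gc$ satisfies $\E|f(X)-F(X)|\le H^C\|f\|_\Gamma$.
\item For $m\ge H^C$, we have $\rad_m\le\exp(-m/H^C)$.
\end{enumerate}
\end{theorem}

The proofs of the three statements appear in Appendix~\ref{a:finite}.

\section{Interpolating Active Learners for General Boundaries}
\label{s:general}

We now allow hidden biases and targets of infinite width. The boundary may be curved and may have several components. Fix $d\ge2$, $R\ge1$ and $r\in(0,1]$. Let $X$ have a density between $1/R$ and $R$ on $\Omega=[0,1]^d$. Constants in this section depend only on $d$, $R$ and $r$.

\subsection{Regular Networks}

Let $\Bc_0$ be the set of affine functions whose gradient has length at most one. Let $\Bc_L$ be the uniform closure on $\Omega$ of
\[
\Big\{c+\sum_ia_i\sigma(g_i):\ c\in\R,\ g_i\in\Bc_{L-1},\ \sum_i|a_i|\le1\Big\}.
\]
For a fixed number $L\ge1$ of hidden layers, put $\|f\|_\Fc=\inf\{s>0:f\in s\Bc_L\}$. For $L=1$ this is the weight norm of \cite{kn}, squared and halved. For $L>1$ it is the path norm \cite{nts,nn} with unpenalized biases.

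Call $f$ \emph{regular} if the following holds at every $x\in\Omega$ with $|f(x)|<r$. The ball $B(x,4r)$ lies in $\Omega$, and there is a unit vector $v$ such that
\[
f(z+tv)-f(z)\ge t\qquad\text{whenever }t>0\text{ and }z,\,z+tv\in B(x,4r).
\]
This says that $f$ crosses zero with slope at least one in some direction, and it permits corners. Let $\Fc$ be the class of regular functions of finite norm. The minimum in \eqref{e:fit} is attained by the Arzel\`a--Ascoli theorem. If all labels so far agree, we take the corresponding constant $\pm1$. A target is \emph{admissible} if it belongs to $\Fc$, has norm at most $R$, and takes both signs. The learner knows $r$, but it knows neither $R$ nor the directions $v$.

\subsection{Two-Layer Networks}

\begin{theorem}\label{t:upper}
Let $L=1$. For every admissible target the algorithm requests at most $Cn\log^2(1/\tau)$ labels in expectation, and
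\[
\E\,\err(f_T)\le C\Big(\frac{\log n}{n}\Big)^{\frac{d+2}{2(d-1)}}+C\tau .
\]
Thus expected error $\epsilon$ is reached with $O(\epsilon^{-2(d-1)/(d+2)}\log^3(1/\epsilon))$ expected labels from a pool of $O(\epsilon^{-3d/(d+2)}\log^2(1/\epsilon))$ points.
\end{theorem}

Both exponents are optimal.

\begin{theorem}\label{t:lower}
Let $L=1$ and $r\le1/100$, let $R$ be large enough in terms of $d$, and let $X$ be uniform. Suppose a possibly randomized learner has expected error at most $\epsilon$ on every admissible target, where $\epsilon$ is small enough.
\begin{enumerate}
\item On some admissible target it requests at least $c\,\epsilon^{-2(d-1)/(d+2)}$ labels in expectation, even if it may query arbitrary points of $\Omega$.
\item If it queries only points of a pool of size $N$, then $N\ge c\,\epsilon^{-3d/(d+2)}$. In particular, a passive learner needs this many labels.
\end{enumerate}
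\end{theorem}

Active learning therefore saves a full factor $1/\epsilon$, up to logarithms. The label exponent is $1/2$ in the plane, is $4/5$ for $d=3$, and is below $2$ in every dimension.

\subsection{Networks of Any Depth}

\begin{theorem}\label{t:deep}
For every $L$ and every admissible target, the algorithm requests at most $Cn\log^2(1/\tau)$ labels in expectation, and $\E\,\err(f_T)\le C(\log n/n)^{2/(d-1)}+C\tau$. The constant does not depend on $L$.
\end{theorem}

In the plane this equals the two-layer rate. The proofs for this section appear in Appendix~\ref{a:general}.

\section{Conclusion and Future Work}

A model class that can fit every labeling can still be learned from very few labels. With the sampling rule \eqref{e:score}, minimizing the weight norm gives exponential savings on well-conditioned finite networks and the minimax rate on regular two-layer boundaries.

Several questions remain. We have not analyzed the greedy MaxiMin scores of \cite{kn}. The exponential savings are proved only without hidden biases, and we have not optimized the power of $H$. We assume noiseless labels and an exact solution of \eqref{e:fit}, and we make no claim about running time. Finally, we do not claim that the rate in Theorem~\ref{t:deep} is sharp at a fixed depth when $d\ge3$.

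\appendix

\section{Active learning of finite networks}
\label{a:finite}

In this appendix $c$ and $C$ denote positive absolute constants that may change from line to line. Conditions (i)--(iii) weaken as $H$ grows. Replacing $H$ by a fixed power of itself, we may assume that it exceeds any absolute constant we need. The functions $f+1$ and $\Delta=f-F$ are positively homogeneous.

\subsection{Networks that nearly vanish on the boundary (Proof of Theorem~\ref{t:rigid})}
\label{a:rigid}

We break the proof into five steps. If $k=0$, every member of $\Gc$ is affine, Step~3 is not needed, and all sums over neurons are empty.

\medskip\noindent\textbf{Step 1: Sets near the boundary.}
Let $\ell=H^{-17}$, and define
\begin{align*}
B&=\{x:\ |x|\le2H,\ |F(x)|\le2H^{-2},\ |\theta_j^*\cdot x|\ge\ell\text{ for all }j\},\\
A_j&=\{x:\ \theta_j^*\cdot x=0,\ |x|\le H,\ |F(x)|\le H^{-2},\ |\theta_i^*\cdot x|\ge H^{-8}\text{ for all }i\ne j\}.
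\end{align*}
By (i), $F$ is $H$-Lipschitz. Hence $\{0<F\le H^{-2}\}$ contains every point of $\{F>0\}$ within distance $H^{-3}$ of $\{F\le0\}$. Condition (iii) and the Gaussian isoperimetric inequality give $\Pb(|F(X_j)|\le H^{-2})\ge cH^{-4}$ for $j=0,\dots,k$. Also $\Pb(|X_j|>H)\le e^{-H^2/8}$. By (ii), $\theta_i^*\cdot X_j$ has standard deviation at least $1/(2H)$ for $i\ne j$, so $\Pb(|\theta_i^*\cdot X_j|<H^{-8})\le2H^{-7}$. A union bound yields
\[
\Pb(X\in B)\ge H^{-5},\qquad\Pb(X_j\in A_j)\ge H^{-5}.
\]

Let $Y_j$ have the law of $X_j$ conditioned on $A_j$. If $u^\perp\ne0$ is the component of a vector $u$ orthogonal to $\theta_j^*$, then
\begin{equation}\label{e:small}
\Pb(|u\cdot Y_j|\le s)\le H^5s/|u^\perp|,\qquad\text{and so}\qquad\E|u\cdot Y_j|\ge|u^\perp|/(4H^5).
\end{equation}
In the same way, $\E[|u\cdot X|\one_B(X)]\ge|u|/(4H^{10})$.

On the segment $\{Y_j+t\theta_j^*:|t|\le2\ell\}$, the sign of $\theta_i^*\cdot x$ is constant for each $i\ne j$. The part of the segment with $|t|\ge\ell$ lies in $B$. The standard normal density exceeds $1/3$ on $[-2\ell,2\ell]$, so for every $g\ge0$,
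\begin{equation}\label{e:segment}
\E\int_{\ell\le|t|\le2\ell}g(Y_j+t\theta_j^*)\,dt\le3H^5\,\E[g(X)\one_B(X)].
\end{equation}

\medskip\noindent\textbf{Step 2: The crossing.}
Let $Z$ have the law of $X$ conditioned on $B$. Put $p=v=Z/(1+F(Z))$ and $\lambda=H^{-2}$. By homogeneity,
\[
F((1+s)p)=s,\qquad f((1+s)p)-f(p)=s(f(p)+1).
\]
These identities give $p\in\Gamma$, (C2) and (C3). For (C1), substitute $b=(1+s)/(1+F(Z))$ to obtain
\[
\E\int_{-\lambda}^\lambda g((1+s)p)\,ds\le2H^5\int_{|b-1|\le4H^{-2}}\E\big[g(bX)\one\{|X|\le2H\}\big]\,db\le CH^3\,\E g(X).
\]
The last step holds because the density ratio $b^{-d}\exp(|x|^2(1-b^{-2})/2)$ is at most $C$ when $|x|\le3H$. So we may take $\kappa=cH^{-3}$. Since $f(p)=\Delta(p)=\Delta(Z)/(1+F(Z))$, we also have
\begin{equation}\label{e:band}
\E[|\Delta(X)|\one_B(X)]\le2\|f\|_\Gamma .
\end{equation}

\medskip\noindent\textbf{Step 3: A dual certificate.}
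Choose a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\ell,\ell]$, vanishes outside $[-2\ell,2\ell]$, and has $|\chi''|\le C\ell^{-2}$. With $s_j=\sign a_j^*$, define linear functionals
\[
\Lambda_j(g)=\frac12\,\E\int g(Y_j+t\theta_j^*)\chi''(t)\,dt,\qquad\Lambda=\sum_js_j\Lambda_j .
\]
They vanish on affine functions. By \eqref{e:segment} and \eqref{e:band}, $|\Lambda(\Delta)|\le H^C\|f\|_\Gamma$.

For a unit vector $\theta$, let $g_\theta(x)=|\theta\cdot x|$ and $\eta(\theta)=\min_{j,\pm}|\theta\pm\theta_j^*|\le\sqrt2$. Integrating by parts twice gives
\[
\Lambda_j(g_\theta)=|\theta\cdot\theta_j^*|\ \E\,\chi\Big(\frac{\theta\cdot Y_j}{\theta\cdot\theta_j^*}\Big),
\]
with the value $0$ if $\theta\cdot\theta_j^*=0$. There are two cases.
\begin{itemize}
\item Suppose $\eta(\theta)\le H^{-10}$, with the minimum attained at $j$. For $i\ne j$ we have $|\theta\cdot Y_i|\ge H^{-8}-H^{-9}>2\ell$, so $\Lambda_i(g_\theta)=0$. Hence
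\[
0\le s_j\Lambda(g_\theta)\le|\theta\cdot\theta_j^*|=1-\eta(\theta)^2/2 .
\]
Moreover $\Lambda(g_{\theta_j^*})=s_j$.
\item Suppose $\eta(\theta)>H^{-10}$. The component of $\theta$ orthogonal to any $\theta_j^*$ has length at least $H^{-10}/2$. By \eqref{e:small}, $|\Lambda(g_\theta)|\le\sum_j\Pb(|\theta\cdot Y_j|\le2\ell)\le4\ell H^{16}\le1/2$.
\end{itemize}
Thus $|\Lambda(g_\theta)|\le1-\eta(\theta)^2/4$ for all $\theta$, and $\Lambda(F)=\sum_j|a_j^*|$.

Now let $f\in\Gc$, and take a representation \eqref{e:net} with $\sum_i|a_i|=\|f\|_\Fc\le\sum_j|a_j^*|$. Then
\begin{equation}\label{e:D}
D:=\sum_i\big(|a_i|-a_i\Lambda(g_{\theta_i})\big)\le\Lambda(F)-\Lambda(f)\le H^C\|f\|_\Gamma .
\end{equation}
The $i$th term of $D$ is at least $|a_i|\eta(\theta_i)^2/4$. It is at least $|a_i|$ if $\theta_i$ is within $H^{-10}$ of $\pm\theta_j^*$ and $\sign a_i\ne s_j$.

\medskip\noindent\textbf{Step 4: Decomposition of $\Delta$.}
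Replace $\theta_i$ by $-\theta_i$ if necessary, so that $\eta(\theta_i)=|\theta_i-\theta^*_{j(i)}|$ for some index $j(i)$. Call neuron $i$ \emph{near} if $\eta(\theta_i)<\rho:=\ell/(2H)$, and \emph{far} otherwise. Put
\[
u_0=w-w^*,\qquad u_j=\sum_{i\text{ near},\ j(i)=j}a_i\theta_i-a_j^*\theta_j^* .
\]
Then $\Delta=\Delta_0+\Delta_1+\Delta_2$, where
\begin{align*}
\Delta_0(x)&=u_0\cdot x+\sum_j\sign(\theta_j^*\cdot x)\,u_j\cdot x,\qquad\qquad\Delta_1(x)=\sum_{i\text{ far}}a_i|\theta_i\cdot x|,\\
\Delta_2(x)&=\sum_{i\text{ near}}a_i\big(|\theta_i\cdot x|-\sign(\theta^*_{j(i)}\cdot x)\,\theta_i\cdot x\big).
\end{align*}
By Step~3, $\sum_{i\text{ far}}|a_i|\le4D/\rho^2$. Each bracket in $\Delta_2$ is nonnegative and has Gaussian mean $\sqrt{2/\pi}\,\eta(\theta_i)^2/2$, so $\E|\Delta_2(X)|\le2D$. The brackets vanish on $B$, because there $|(\theta_i-\theta^*_{j(i)})\cdot x|<\ell\le|\theta^*_{j(i)}\cdot x|$. With \eqref{e:band} and \eqref{e:D}, this gives
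\begin{equation}\label{e:tangent}
\E[|\Delta_0(X)|\one_B(X)]\le H^C\|f\|_\Gamma .
\end{equation}

For $|t|\le2\ell$,
\[
\Delta_0(Y_j+t\theta_j^*)=(\text{an affine function of }t)+(u_j\cdot Y_j)\sign t+(u_j\cdot\theta_j^*)|t| .
\]
The functions $1$, $t$, $\sign t$ and $|t|$ are linearly independent on $\{1\le|t|\le2\}$. By scaling, the integral of $|\Delta_0|$ over $\ell\le|t|\le2\ell$ is at least $c\ell\,(|u_j\cdot Y_j|+\ell|u_j\cdot\theta_j^*|)$. Now \eqref{e:small}, \eqref{e:segment} and \eqref{e:tangent} give $|u_j|\le H^C\|f\|_\Gamma$ for $j\ge1$. It follows that $\E[|u_0\cdot X|\one_B(X)]\le H^C\|f\|_\Gamma$, and Step~1 then bounds $|u_0|$. In summary,
\begin{equation}\label{e:all}
D+\sum_{i\text{ far}}|a_i|+\sum_{j=0}^k|u_j|\le H^C\|f\|_\Gamma .
\end{equation}
This proves the first property.

\medskip\noindent\textbf{Step 5: Sampling.}
Let $\mathcal K$ be the absolutely convex hull of the functions $u\cdot x$, $|u\cdot x|$ and $\sign(\theta_j^*\cdot x)\,u\cdot x$, over unit vectors $u$ and $j\le k$. By homogeneity $\Delta_2(p)=0$. So by \eqref{e:all}, if $\|f\|_\Gamma>0$ then $f/\|f\|_\Gamma$ agrees, at all possible values of $p$, with a member of $H^C\mathcal K$.

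Since $|p|\le3H$, each of the $k+2$ families that generate $\mathcal K$ has Rademacher complexity at most $6H/\sqrt m$. Hence $\mathcal K$ has Rademacher complexity at most $CH^2/\sqrt m$, and its members are bounded by $3H$ at $p$. Apply symmetrization, contraction and the bounded differences inequality. For a larger constant $C'$ and $m\ge H^{C'}$, with probability at least $1-\exp(-m/H^{C'})$,
\[
\frac1m\sum_i(\xi_ig(p_i))_-\ge\frac12\E|g(p)|-\frac14\qquad\text{for all }g\in H^C\mathcal K .
\]
Taking $g=f/\|f\|_\Gamma$ shows that the supremum in \eqref{e:rad} is zero on this event. This proves the second property. \qed

\subsection{Prediction error (Proof of Theorem~\ref{t:exp})}
\label{a:exp}

Write $X=\varrho\,\omega$, where $\varrho=|X|$ is independent of the direction $\omega$. The density of $\log\varrho$ is at most $C\sqrt d$, and the density of $1/\varrho$ is at most $Cd$. For $f\in\Fc$ we have $f(X)=\varrho(f(\omega)+1)-1$. The first density bound gives
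\begin{equation}\label{e:radial}
\Pb\big(|f(X)|\le s\ \big|\ \omega\big)\le C\sqrt d\,s ,
\end{equation}
so Proposition~\ref{p:labels} bounds the number of labels.

The function $f$ errs at $X$ only if $1/\varrho$ lies between $f(\omega)+1$ and $F(\omega)+1$. Hence, for $f\in\Gc$,
\[
\err(f)\le Cd\,\E|\Delta(\omega)|\le Cd\,\E|\Delta(X)|\le H^C\|f\|_\Gamma .
\]
If $C_0$ is large enough, Theorems~\ref{t:general} and~\ref{t:rigid} give $\E\min\{1,\|f_T\|_\Gamma\}\le6\tau$. Since $\err(f_T)\le1$, the error bound follows. \qed

\subsection{Labeling the whole pool (Proof of Corollary~\ref{c:pool})}

Put $Q=H\delta^{-1}\log N$. For large $C_1$, the assumption $N>n'$ gives $\tau\le\delta/60$ and $TM\le N$. Each of the following events fails with probability at most $\delta/5$.
\begin{enumerate}
\item[(a)] The $T$ rounds use at most $Q^C$ labels.
\item[(b)] $\|f_T\|_\Gamma\le30\tau/\delta\le Q^C/N$.
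\item[(c)] Every pool point has $|x|\le Q^C$.
\item[(d)] Every point labeled in the $T$ rounds has $|\theta_j^*\cdot x|\ge\eta_1|x|$ for all $j$, where $\eta_1=Q^{-C}\le\rho$.
\end{enumerate}
Events (a) and (b) follow from Appendix~\ref{a:exp} and Markov's inequality, and (c) is a Gaussian tail bound. For (d), note that \eqref{e:radial} holds conditionally on the direction, and that $\Pb(|\theta_j^*\cdot\omega|<\eta_1)\le C\sqrt d\,\eta_1$. So the expected number of labeled points that violate (d) is at most $Ckdn\eta_1\log^2N$.

Assume (a)--(d), and apply the notation of Appendix~\ref{a:rigid} to $f_T$, with parallel neurons combined. Call neuron $i$ \emph{principal} for $j$ if $|\theta_i-\theta_j^*|<\eta_1$ and $\sign a_i=s_j$. Each $j$ has at most one principal neuron. Indeed, suppose $i$ and $i'$ are two of them. By (d), $\theta_i\cdot x$ and $\theta_{i'}\cdot x$ have the same sign at every labeled point. We could then replace both neurons by $s_j\big|(|a_i|\theta_i+|a_{i'}|\theta_{i'})\cdot x\big|$. This changes no value at a labeled point and strictly lowers the norm, which contradicts \eqref{e:fit}.

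By Step~3, the neurons that are not principal have total weight at most $W=4D/\eta_1^2$. Let $b_j=|a_i|\theta_i$ if $i$ is principal for $j$, and let $b_j=0$ if there is no such $i$. Then $\sum_j\big|b_j-|a_j^*|\theta_j^*\big|\le\sum_{j\ge1}|u_j|+W$. By \eqref{e:all}, (b) and (c), every pool point satisfies
\[
|f_T(x)-F(x)|\le\Big(\sum_{j=0}^k|u_j|+2W\Big)|x|\le s_*:=Q^C/N .
\]
A misclassified pool point therefore has $|f_T(x)|\le s_*$, and a pool point with $|f_T(x)|\le s_*$ has $|F(x)|\le2s_*$. By \eqref{e:radial} and Markov's inequality, with probability at least $1-\delta/5$ at most $C\sqrt d\,s_*N/\delta$ pool points satisfy the last inequality. This is at most $n'$ for large $C_1$. The final queries thus include every misclassified point. \qed

\section{Active learning of general boundaries}
\label{a:general}

In this appendix constants depend only on $d$, $R$ and $r$. Let $\Gc$ be the set of $f\in\Fc$ with $\|f\|_\Fc\le R$ and $\sup_\Omega|f|\le R\sqrt d$. It contains the target and every interpolator, since each of them is $R$-Lipschitz and either has a zero or equals $\pm1$.

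\subsection{Geometry of regular boundaries}

Let $f$ be regular. Cover $\{|f|<r\}$ by at most $C$ balls of radius $r$ centered in that set. Within each ball, every line in the associated direction $v$ meets $\{|f|\le s\}$ in length at most $2s$. Hence $\Pb(|f(X)|\le s)\le Cs$, and Proposition~\ref{p:labels} gives the label counts in Theorems~\ref{t:upper} and~\ref{t:deep}.

Fix $p_0\in\Gamma$, with its direction $v$. Use orthonormal coordinates $(z,t)\in\R^{d-1}\times\R$ centered at $p_0$, with $t$ along $v$. Let $Z$ be the centered cube of diameter $r/R$ in $\R^{d-1}$. For $z\in Z$ we have $|F(z,0)|\le r/2$, and $F(z,\cdot)$ increases with slope at least one on $[-2r,2r]$. So it has a unique zero $\phi(z)$ there. The function $\phi$ is $R$-Lipschitz and $|\phi|\le r/2$. We call its graph a \emph{chart}. A chart contains all points of $\Gamma$ within distance $r/(2R\sqrt d)$ of $p_0$, so at most $C$ charts cover $\Gamma$.

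To obtain a crossing, choose one of these charts uniformly, choose $z$ uniformly in its cube, and take $p=(z,\phi(z))$ with the direction $v$ of the chart. Conditions (C1)--(C3) hold with $\lambda=\min\{r,1/(16R)\}$ and $\kappa\ge c$. If $S$ is surface measure, then $\int_\Gamma|f|\,dS\le C\|f\|_\Gamma$.

\begin{lemma}\label{l:error}
Let $\eta=r/(10R^2)$. Suppose every point of $\Omega$ is within $\eta$ of a labeled point, and $f\in\Gc$ satisfies the constraints in \eqref{e:fit}. Then $\err(f)\le C\|f\|_\Gamma$.
\end{lemma}
\begin{proof}
There is no point at which $f$ and $F$ have opposite signs and both exceed $R\eta$ in absolute value, since a nearby labeled point would violate \eqref{e:fit}. We claim that $|f|\le r/2$ on $E=\{fF\le0\}$. Suppose $f(x)>r/2=5R^2\eta$ and $F(x)\le0$. Then $F(x)\ge-R\eta$. Move from $x$ by $2R\eta$ against the direction that regularity assigns to $F$ at $x$. At the new point $F\le-2R\eta$ and $f>3R^2\eta$, a contradiction. The other sign is symmetric.

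Cover $E$ by at most $C$ balls of radius $r$ centered in $E$. Fix one of them, and let $v$ be the direction that regularity assigns to $f$ at its center. Let $x\in E$ lie in this ball, with $f(x)>0$. Then $f(x+rv)>r$, so $F(x+rv)>0$ by the claim. Hence $q=x+tv\in\Gamma$ for some $t\in[0,r]$, and $t\le f(q)$. The case $f(x)<0$ is symmetric, and $\{f=0\}$ is a null set. So, up to a null set, the part of $E$ in this ball lies in $\{q+tv:q\in\Gamma,\ |t|\le|f(q)|\}$. By the area formula, this set has volume at most $2\int_\Gamma|f|\,dS$.
\end{proof}

The first round labels each of its points with probability $\tau/(1+\tau)$. It therefore meets the covering hypothesis of Lemma~\ref{l:error} with probability at least $1-Ce^{-cn}$. For $n$ above a constant, Theorem~\ref{t:general} gives
\begin{equation}\label{e:reduce}
\E\,\err(f_T)\le C(\rad_m+e^{-cn}+\tau),\qquad m\ge cn .
\end{equation}

To bound $\rad_m$ we need more than the Lipschitz property of $\phi$. Call a function \emph{$K$-DC} if it is a difference of two convex $K$-Lipschitz functions. This property is preserved by adding constants, by absolutely convex combinations and by uniform limits. It is also preserved by $\sigma$, because $\sigma(U-V)=\max\{U,V\}-V$. So $F$ is $R$-DC at every depth. The next lemma is a quantitative implicit function theorem in the spirit of Vesel\'y and Zaj\'i\v{c}ek \cite{vz}. The second half of its proof is their mixing lemma.

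\begin{lemma}\label{l:dc}
In every chart $\phi$ is $C$-DC. Consequently $z\mapsto g(z,\phi(z))$ is $C$-DC for every $L$ and every $g\in\Bc_L$.
\end{lemma}
\begin{proof}
Write $F=U-V$ with $U,V$ convex and $R$-Lipschitz, and let $W=\max\{U,V\}$. For integers $|j|\le2R$, the function
\[
\Psi_j(z)=\min_{|t|\le2r}\big(W(z,t)-jt/2\big)
\]
is convex and $R$-Lipschitz. Now $W(z,\cdot)$ equals $V$ to the left of $\phi(z)$ and $U$ to the right, and the slope of $U$ exceeds that of $V$ by at least one. So the subdifferential of $W(z,\cdot)$ at $\phi(z)$ is a subinterval of $[-R,R]$ of length at least one. It contains $j/2$ and $(j+1)/2$ for some $j$. For this $j$ both minima are attained at $\phi(z)$, and
\[
\phi(z)=g_j(z),\qquad\text{where }g_j=2(\Psi_j-\Psi_{j+1}).
\]

Put $c_j=2(\Psi_j+\Psi_{j+1})$, so that $c_j\pm g_j$ are convex. Then $G_{ij}=c_i+c_j+\frac12|g_i-g_j|$ is a maximum of two convex functions. Hence $G=\sum_{i,j}G_{ij}$ is convex and $C$-Lipschitz. We show that $G\pm\phi$ are convex.

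Fix an interior point $z$ and a direction $e$, and write $\delta_t^2g=g(z+te)+g(z-te)-2g(z)$. There are indices $i,j$ and a sequence $t\downarrow0$ along which $\phi(z+te)=g_i(z+te)$ and $\phi(z-te)=g_j(z-te)$. By continuity $g_i(z)=g_j(z)=\phi(z)$. Along this sequence,
\[
|\delta_t^2\phi|\le\tfrac12\big|\delta_t^2(g_i+g_j)\big|+\tfrac12\delta_t^2|g_i-g_j|\le\delta_t^2G_{ij}\le\delta_t^2G .
\]
A continuous function of one variable with $\limsup_{t\downarrow0}t^{-2}\delta_t^2g\ge0$ at every point is convex. So $G\pm\phi$ are convex on every line, and $\phi$ is $C$-DC. The second statement follows by induction on $L$ from the closure properties above.
\end{proof}

\subsection{Upper bounds (Proof of Theorems~\ref{t:upper} and~\ref{t:deep})}

By \eqref{e:reduce}, it suffices to bound $\rad_m$ for large $m$. View the restriction of $f$ to $\Gamma$ as a function $\psi(z)=f(z,\phi(z))$ on the disjoint union of the chart cubes. Give this union the uniform probability measure, so that $\|\psi\|_1=\|f\|_\Gamma$.

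\medskip\noindent\textbf{Step 1: Symmetrization.}
We have $\E(\xi\psi(z))_-=\|\psi\|_1/2$. Symmetrize, and then remove the 1-Lipschitz maps $t\mapsto(\xi_it)_-$ by the contraction inequality. That inequality remains valid when a term independent of the random signs is added inside the supremum \cite{mz}. With independent uniform signs $\zeta_i$, we obtain
\[
\rad_m\le\E\sup_\psi\Big(\frac8m\sum_i\zeta_i\psi(z_i)-\|\psi\|_1\Big).
\]
Partition the chart cubes into equal subcubes $Q$ of side $h$, where $h^{d-1}$ is of order $C_2\log(m)/m$ for a large constant $C_2$. Let $\Pi$ be the orthogonal projection onto the functions that are affine on each $Q$. On each $Q$, its operator norms in $L^1$ and $L^\infty$ are at most $C$. We treat $\Pi\psi$ and $\psi-\Pi\psi$ separately, as in \cite{sx}.

\medskip\noindent\textbf{Step 2: The piecewise affine part.}
On each $Q$, take the basis consisting of $1$ and the centered coordinates divided by $h$. The absolute values of all coefficients of $\Pi\psi$ sum to at most $Ch^{1-d}\|\psi\|_1$. Hence
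\[
\frac8m\sum_i\zeta_i\Pi\psi(z_i)\le A\|\psi\|_1,\qquad A=Ch^{1-d}\max_e\Big|\frac1m\sum_i\zeta_ie(z_i)\Big| ,
\]
where $e$ ranges over the basis functions. These are bounded by one and have second moments at most $Ch^{d-1}$. For large $C_2$, Bernstein's inequality gives $\Pb(A>1)\le m^{-4}$. Since $A\le Cm$ and $\|\psi\|_1\le C$, we get $\E\sup_\psi(A-1)\|\psi\|_1\le Cm^{-3}$. Therefore
\begin{equation}\label{e:high}
\rad_m\le Cm^{-3}+\E\sup_\psi\frac8m\sum_i\zeta_i(\psi-\Pi\psi)(z_i).
\end{equation}

\medskip\noindent\textbf{Step 3: The remainder of a DC function.}
Every $C$-DC function $g$ on a chart cube satisfies
\begin{equation}\label{e:dcapprox}
\sup|g-\Pi g|\le Ch,\qquad h^{d-1}\sum_Q\sup_Q|g-\Pi g|\le Ch^2 .
\end{equation}
The first bound holds for all Lipschitz functions. For the second, it suffices to treat a convex $g$, which we may extend to $\R^{d-1}$ and mollify. The supremum over $Q$ of the absolute value of a convex function is at most $C$ times its average over the doubled cube $2Q$. Apply this to $g$ minus an affine function, and use Poincar\'e's inequality twice. This gives
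\[
h^{d-1}\sup_Q|g-\Pi g|\le Ch^2\int_{2Q}\operatorname{tr}\nabla^2g .
\]
The doubled cubes have bounded overlap. By the divergence theorem and the Lipschitz bound, the integrals sum to at most $C$.

\medskip\noindent\textbf{Step 4: Any depth.}
By Lemma~\ref{l:dc}, every $\psi$ satisfies \eqref{e:dcapprox}. The largest number of points $z_i$ in one subcube has expectation at most $Cmh^{d-1}$. So the last term in \eqref{e:high} is at most $Ch^2$. With \eqref{e:reduce}, this proves Theorem~\ref{t:deep}.

\medskip\noindent\textbf{Step 5: Two layers.}
Let $L=1$. Up to an additive constant, $f/R$ lies on $\Omega$ in the closed absolutely convex hull of the neurons $\sigma(u\cdot x+b)$ with $|u|\le1$ and $|b|\le\sqrt d$. The sum in \eqref{e:high} is linear in $\psi$ and vanishes on constants. It is therefore enough to bound its absolute value over the restrictions $g$ of single neurons.

By Lemma~\ref{l:dc} and \eqref{e:dcapprox}, the remainder $g-\Pi g$ is bounded by $Ch$ and has second moment at most $Ch^3$. It is Lipschitz in $(u,b)$, so these remainders have an $m^{-2}$-net of size $m^C$ in the uniform norm. Bernstein's inequality and a union bound give
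\[
\rad_m\le C\Big(\sqrt{\frac{h^3\log m}{m}}+\frac{h\log m}{m}+m^{-2}\Big)\le C\Big(\frac{\log m}{m}\Big)^{\frac12+\frac3{2(d-1)}} .
\]
With \eqref{e:reduce}, this proves Theorem~\ref{t:upper}. \qed

\subsection{Lower bounds (Proof of Theorem~\ref{t:lower})}

\noindent\textbf{Step 1: Many admissible targets.}
Move the origin to the center of $\Omega$, write $x=(z,x_d)$, and let $F_0(x)=2|x|-1/2$. The function $|x|$ is a constant multiple of the average of $|\theta\cdot x|$ over the unit sphere. So $\|F_0\|_\Fc\le C_d$, where $C_d$ depends only on $d$.

Partition the centered cube of diameter $1/8$ in $\R^{d-1}$ into $J$ subcubes of side $h$. In each one place a rescaled copy $b_j$ of a fixed nonzero smooth bump with values in $[0,1]$. For $\omega\in\{0,1\}^J$, put
\[
g_\omega=\gamma\sum_j\omega_jb_j,\qquad\gamma=h^{(d+2)/2},\qquad F_\omega(x)=F_0(x)+g_\omega(z).
\]

We check that $\|g_\omega\|_\Fc\le C_d$, which is a case of a known Sobolev embedding \cite{bach,ongie,msx}. Fourier inversion in polar coordinates writes $g_\omega(z)$ as an average of ridge functions $G_\theta(\theta\cdot z)$ over unit vectors $\theta\in\R^{d-1}$, with
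\[
G_\theta(t)=c_d\int_\R\widehat g_\omega(s\theta)\,e^{ist}|s|^{d-2}\,ds .
\]
By Taylor's formula, each ridge function has norm at most $C_d(\|G_\theta'\|_{L^2}+\|G_\theta''\|_{L^2})$. Plancherel's identity then gives
\[
\|g_\omega\|_\Fc^2\le C_d\int|\widehat g_\omega(\xi)|^2(1+|\xi|)^{d+2}\,d\xi\le C_d\gamma^2h^{-(d+2)}=C_d .
\]
The Sobolev norm here is bounded directly at integer orders, because the bumps have disjoint supports, and by Cauchy--Schwarz at half-integer orders.

For small $h$, the function $g_\omega$ is bounded by $r$ and is $\frac12$-Lipschitz. If $|F_\omega(x)|<r$, then $\big||x|-1/4\big|<r$. In that case $B(x,4r)\subset\Omega$, and on this ball $F_0$ has slope at least $3/2$ in the direction $x/|x|$. So every $F_\omega$ is admissible.

In the half-space $x_d>0$, the zeros of $F_\omega(z,\cdot)$ and $F_{\omega'}(z,\cdot)$ differ by at least $|g_\omega(z)-g_{\omega'}(z)|/2$. By the Varshamov--Gilbert bound, at least $e^{cJ}$ of these targets pairwise disagree on sets of measure greater than $c'\gamma$. Choose $h$ so that $c'\gamma\ge8\epsilon$ and $\gamma\le C\epsilon$. Then $J\ge c\,\epsilon^{-2(d-1)/(d+2)}$.

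\medskip\noindent\textbf{Step 2: Counting labels.}
We use the counting argument of \cite{kmt}. Draw the target uniformly from this family, and let $q$ be the expected number of queries. By Markov's inequality, with probability at least $1/2$ the learner makes at most $4q$ queries and has error at most $4\epsilon$. Its output then determines the target. For a fixed pool and fixed internal randomness, the learner is a binary decision tree, which has at most $2^{4q}$ leaves of depth at most $4q$. Hence $2^{4q}\ge e^{cJ}/2$, and $q\ge cJ$. This proves the first statement.

All targets in the family give the same labels outside $\{|F_0|\le\gamma\}$, a set of measure at most $C\gamma$. A learner restricted to a pool of size $N$ can thus be simulated with at most $C\gamma N$ expected queries. Therefore $N\ge cJ/\gamma\ge c\,\epsilon^{-3d/(d+2)}$. \qed

\end{document}
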